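\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\uma}{\textsc{Uma}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for\\ Unconfused Ultraconservative Multiclass Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence of \uma, the algorithm of Louche and Ralaivola for
learning a multiclass linear classifier from labels corrupted by a known
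confusion matrix. Their main result is that, given a sample of polynomial size,
\uma{} probably stops after $O(1/\theta^2)$ iterations, where $\theta$ is the
margin. We give a short proof of this result. We hold the inputs fixed, so that
a finite union bound controls the label noise, and we show that each update
decreases one squared distance. The only probabilistic tool is Hoeffding's
inequality for real variables. Our bounds display their dependence on the
stopping threshold and on the confusion matrix, and two examples show that
neither dependence can be removed.
\end{abstract}

\section{Introduction}

\paragraph{Context.}
The subject of this paper is linear classification with $Q$ classes when the
training labels have been altered at random. On clean data with margin $\theta$,
the ultraconservative algorithms of \citet{cs} make at most $2/\theta^2$
updates. With two classes and noisy labels, \citet{bylander} and \citet{bfkv}
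showed that the Perceptron still works if it is updated with suitable averages
of examples; see \citet[Section~6.2]{fgv} for a statistical query treatment.
\citet{lr13} brought these ideas together in \uma, which corrects its averages
with the inverse of the confusion matrix. Their main result, restated in the
journal version \citep{lr15}, bounds the length of a run by $O(1/\theta^2)$ with
probability $1-\delta$, once the sample size exceeds a polynomial in the
dimension $d$ and in $1/\theta$, $Q$ and $1/\delta$.

Their argument is the only one we know for this result. Short analyses exist for
other noise-tolerant Perceptrons \citep[e.g.,][]{ckst}, but these are different
algorithms, designed for two classes. The difficulty with \uma{} is that it uses
the same sample at every iteration, so the set of points it averages depends on
the very noise it has to cancel. Louche and Ralaivola approach this by comparing
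each update vector with its population mean, uniformly over classifiers. This
takes a ghost sample, swapping permutations, covering numbers and a
pseudo-dimension bound, after which they invoke the mistake bound of Crammer and
Singer.

\paragraph{Contributions.}
We prove the result without any of these tools. Stopping is a property of the
training set, so the population need not appear. We compare each update vector
with the one that \emph{the same inputs} would give if their labels were clean.
There are only finitely many such comparisons, and a union bound covers them
all. One potential function then bounds the length of the run.

The proof also closes two gaps in the earlier argument. First,
\citet[Proposition~2]{lr13} assign margin $\theta$ to a mean that is not
normalized, whereas the guaranteed margin is $\theta$ times the mass of the
points being averaged. Second, their appendix does not account for the
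complexity of the averaging region, which depends on all $Q$ weight vectors.
Accounting for it puts $dQ$ in our sample size where their auxiliary estimate
has $d$.

The ingredients are classical. Fixing the inputs and taking a union bound over
the subsets cut from them goes back to \citet{vc}. Our count of these subsets is
a crude form of that of \citet{cover}, obtained by the vertex argument of
threshold logic \citep{mtt}. The distance to a solution is the potential of
\citet{agmon} and \citet{ms}, used for the Perceptron by \citet{dh}. That an
approximate average of mistakes makes a good update is the idea of the two-class
works above. What we contribute is their assembly into a short and complete
proof for \uma.

\paragraph{Organization of the paper.}
Section~\ref{sec:setting} fixes the model. Section~\ref{sec:uma} recalls the
algorithm and proves its convergence; the whole proof is in
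Sections~\ref{sec:close} and~\ref{sec:conv}. Section~\ref{sec:examples} gives
the two examples.

\section{Setting and Problem}\label{sec:setting}

\subsection{A Linear Concept Seen Through Noisy Labels}

Write $[k]\doteq\{1,\dots,k\}$, and let $Q\ge2$. The inputs $x_1,\dots,x_n$ are
independent copies of a random unit vector $X\in\R^d$. Their true classes are
given by a concept $t:\R^d\to[Q]$. A matrix $W=[w_1\cdots w_Q]\in\R^{d\times Q}$
defines the classifier $f_W(x)\doteq\arg\max_q\ip{w_q}{x}$, with any fixed rule
for ties.

\begin{assumption}[Margin]\label{ass:margin}
There are $\theta\in(0,1]$ and $W^*$ with Frobenius norm $\|W^*\|_F\le1$ such
that, almost surely, $\ip{w^*_{t(X)}-w^*_r}{X}\ge\theta$ for all $r\ne t(X)$.
\end{assumption}

This is the scaling of $W^*$ used by \citet{lr15}. It allows no margin above
$\sqrt2$, so asking for $\theta\le1$ only affects constants.

The learner sees $S\doteq\{(x_i,y_i)\}_{i=1}^n$. Given the inputs, the labels
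$y_i$ are independent, and $y_i=k$ with probability $C_{k\,t(x_i)}$.

\begin{assumption}[Invertibility]\label{ass:inv}
The confusion matrix $C$ is known and invertible.
\end{assumption}

We set $K\doteq\max_{q,k}|(C^{-1})_{qk}|$. Each column of $C$ is a probability
vector, so $C^{-1}C=I$ gives $K\ge1$.

\subsection{Problem: Bounding the Length of a Run}

We look for a polynomial sample size beyond which, with probability $1-\delta$,
\uma{} stops within $O(1/\theta^2)$ iterations. (The conference version writes
$\hat\theta$ for a reduced margin $\theta-\eps$; bounds in terms of $\theta$
imply the same bounds in terms of $\hat\theta$.) The original statement displays
neither the matrix $C$ nor the threshold below which an update vector is deemed
small enough to stop. We regard both as fixed, as Section~\ref{sec:examples}
shows one must, and we give the dependence on each.

\section{\uma{} and Its Convergence}\label{sec:uma}

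\subsection{The Algorithm and High Level Justification}

For $A\subseteq[n]$ and $q\in[Q]$, define
\[
z(A,q)\doteq\frac1n\sum_{i\in A}(C^{-1})_{q\,y_i}\,x_i,
\qquad
\mu(A,q)\doteq\frac1n\sum_{i\in A:\ t(x_i)=q}x_i .
\]
The first vector is the update vector $([C^{-1}\Gamma^p]_q)^\top$ of
\citet{lr13}, with the matrix product written out. The second is its noise-free
counterpart.

\begin{algo}[\uma]\label{alg:uma}
The inputs are $S$, $C$, a slack $\alpha\ge0$ and a threshold $\eta\in(0,1]$.
Start from $W=0$, or from any $W$ with $\|W\|_F\le1$, and repeat:
\begin{enumerate}
\item Select classes $p\ne q$, by any rule.
\item Let $A_p\doteq\{i:\ip{w_p-w_k}{x_i}\ge\alpha\text{ for all }k\ne p\}$ and
  $z_{pq}\doteq z(A_p,q)$.
\item If $\|z_{pq}\|\le\eta$, stop and return $W$.
\item Let $\mathcal E\doteq\{r\ne q:\ip{w_r-w_q}{z_{pq}}\ge\alpha\}$.
\item Choose any $\tau\in\R^Q$ whose entries sum to $0$, with $\tau_q=1$,
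  $\tau_r\le0$ for $r\in\mathcal E\cup\{p\}$, and $\tau_r=0$ for the other $r$.
\item Set $W\leftarrow W+z_{pq}\tau^\top$.
\end{enumerate}
\emph{Normalized} \uma{} uses $z_{pq}/\|z_{pq}\|$ instead of $z_{pq}$ in step~6.
\end{algo}

This description is a little more permissive than the published ones, so that
one proof covers them all.
\begin{itemize}
\item The published pseudocode takes $W=0$ and $\alpha>0$. Then $A_p$ is empty
  and the run ends at once. We therefore also allow a nonzero start, as well as
  the value $\alpha=0$ used in the experiments of \citet{lr15}.
\item The published steps are negative only on $\mathcal E$, which is impossible
  if $\mathcal E$ is empty. Allowing $\tau_p<0$ makes step~5 always feasible,
  and includes the choice $\tau_p=-1$ made in the experiments of \citet{lr13}.
  The journal version instead skips the update when $\mathcal E$ is empty, and
  counts only updates. Skipping leaves $W$ unchanged, so our bound applies to
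  that count too.
\item The conference version defines $A_p$ by strict inequalities, and our proof
  of convergence applies to it verbatim. Both versions test for stopping after
  the update, which does not change the number of iterations.
\end{itemize}

The idea of the proof is as follows. The vector $\mu(A_p,q)$ adds up points of
class $q$ on which class $p$ has the highest score, so it is a good direction
for an update. The set $A_p$ depends on the noise in a complicated way, but it
always belongs to a short list that depends on the inputs alone. If $z$ is close
to $\mu$ on the whole list, then every $z_{pq}$ that is too long to stop the
algorithm is a good direction as well.

\subsection{$z_{pq}$ is Probably Close to Its Noise-Free Counterpart}
\label{sec:close}

Fix the inputs. A \emph{cut} is a set $\{i:\ip{v}{x_i}\ge a\}$ or
$\{i:\ip{v}{x_i}>a\}$, where $v\in\R^d$ and $a\in\R$. A \emph{region} is an
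intersection of $Q-1$ cuts. Whatever $W$ is, $A_p$ is a region.

\begin{proposition}\label{prop:count}
There are at most $(2n)^{d+1}$ cuts, hence at most $(2n)^{(d+1)(Q-1)}$ regions.
\end{proposition}

\begin{proof}
Let $\tilde x_i\doteq(x_i,1)$, and let $L\subseteq\R^{d+1}$ be the span of these
vectors. Given a cut, put $\sigma_i=1$ on it and $\sigma_i=-1$ off it. The
polyhedron
\[
\{h\in L:\ \sigma_i\ip{h}{\tilde x_i}\ge1\text{ for all }i\}
\]
is nonempty: move $a$ slightly so that the cut is unchanged and no
$\ip{v}{x_i}$ equals $a$, scale up $(v,-a)$, and project onto $L$. It contains
no line, since the $\tilde x_i$ span $L$, so it has a vertex. This vertex
determines the signs $\sigma_i$, and it is the unique solution in $L$ of
$\dim L\le d+1$ equations taken from the $2n$ equations
$\ip{h}{\tilde x_i}=\pm1$.
\end{proof}

We now use the inequality of \citet{hoeffding}: if $\xi_1,\dots,\xi_n$ are
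independent real variables with $|\xi_i|\le b_i$, then for all $s>0$,
\[
\P\Big\{\Big|\sum_i(\xi_i-\E\xi_i)\Big|>s\Big(\sum_ib_i^2\Big)^{1/2}\Big\}
\le2e^{-s^2/2}.
\]

\begin{proposition}\label{prop:close}
Let $\eps,\delta\in(0,1]$, $M\doteq(d+1)Q$ and $B\doteq8K^2M/\eps^2$. If
\[
n\ge n_0(\eps,\delta)\doteq\frac{4K^2}{\eps^2}\Big(M\ln B+\ln\frac Q\delta\Big),
\]
then, with probability at least $1-\delta$,
\begin{equation}\label{eq:close}
\|z(A,q)-\mu(A,q)\|\le\eps\qquad\text{for every region $A$ and every class $q$.}
\end{equation}
\end{proposition}

\begin{proof}
Condition on the inputs, and fix $A$ and $q$. We have $\E z(A,q)=\mu(A,q)$,
because
\[
\E\,(C^{-1})_{q\,y_i}=\sum_k(C^{-1})_{qk}C_{k\,t(x_i)}=\mathbf 1\{t(x_i)=q\}.
\]
Let $c_j\doteq(\frac1n\sum_ix_{ij}^2)^{1/2}$, so that $\sum_{j=1}^dc_j^2=1$.
Apply Hoeffding's inequality with $b_i=K|x_{ij}|/n$ and $s=\eps\sqrt n/K$: the
$j$th coordinate of $z(A,q)-\mu(A,q)$ exceeds $\eps c_j$ in absolute value with
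probability at most $2e^{-n\eps^2/(2K^2)}$. If this happens for no triple
$(A,q,j)$, then \eqref{eq:close} holds. By Proposition~\ref{prop:count} and
$2d\le(2n)^{d+1}$, the probability that it happens for some triple is at most
\begin{equation}\label{eq:union}
Q(2n)^Me^{-n\eps^2/(2K^2)}\le QB^Me^{-n\eps^2/(4K^2)}\le\delta,
\end{equation}
where the first inequality uses $2n\le Be^{2n/B}$.
\end{proof}

The event \eqref{eq:close} makes no reference to the algorithm. It therefore
serves all iterations of all runs, and the rest of the proof is deterministic.

\subsection{Convergence and Stopping Criterion}\label{sec:conv}

We can now prove the theorem of Louche and Ralaivola.

\begin{theorem}\label{th:main}
Under Assumptions~\ref{ass:margin} and~\ref{ass:inv}, suppose that
\[
n\ge n_1\doteq n_0\Big(\frac{\eta\theta}{40},\delta\Big)
=O\Big(\frac{K^2}{\eta^2\theta^2}
\Big[dQ\ln\frac{KdQ}{\eta\theta}+\ln\frac1\delta\Big]\Big).
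\]
Then, with probability at least $1-\delta$, for all choices of the pairs $(p,q)$
and of the steps $\tau$, \uma{} stops within $1+9/(\eta\theta^2)$ iterations and
normalized \uma{} stops within $1+9/\theta^2$ iterations.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:close}, we may assume \eqref{eq:close} with
$\eps\doteq\eta\theta/40$. Set
\[
U\doteq\frac2\theta W^*,\qquad\Phi(W)\doteq\|W-U\|_F^2 .
\]
At the start, $\Phi(W)\le9/\theta^2$. Consider any update made while this bound
holds, so that $\|W\|_F\le5/\theta$. Write $z\doteq z_{pq}$ and
$\mu\doteq\mu(A_p,q)$, and recall that $\|z\|>\eta$. The update adds
$\lambda z\tau^\top/\|z\|$ to $W$, where $\lambda=\|z\|$ for \uma{} and
$\lambda=1$ for normalized \uma. We show that it lowers $\Phi$ by at least
$\lambda$.

Let $m\doteq\frac1n|\{i\in A_p:t(x_i)=q\}|$. Then
$\|z\|\le\|\mu\|+\eps\le m+\eps$, and in particular $\lambda\le1.1$. For each
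$r\in\mathcal E\cup\{p\}$,
\begin{align}
\ip{w_q^*-w_r^*}{z}&\ge\theta m-2\eps\ge\theta\|z\|-3\eps,\label{eq:margin}\\
\ip{w_q-w_r}{z}&\le2\|W\|_F\,\eps\le10\eps/\theta.\label{eq:mistake}
\end{align}
Indeed, Assumption~\ref{ass:margin} gives $\ip{w_q^*-w_r^*}{\mu}\ge\theta m$,
and \eqref{eq:margin} follows from $\|z-\mu\|\le\eps$. For $r=p$, the definition
of $A_p$ gives $\ip{w_q-w_p}{\mu}\le0$, and \eqref{eq:mistake} follows in the
same way. For $r\in\mathcal E$, the left side of \eqref{eq:mistake} is at most
$0$ by definition.

The vector $\tau$ is a convex combination of the vectors $e_q-e_r$ with
$r\in\mathcal E\cup\{p\}$, where $(e_r)$ is the standard basis of $\R^Q$. Hence
$\|\tau\|^2\le2$ and, by \eqref{eq:margin} and \eqref{eq:mistake},
\[
\ip{(W-U)\tau}{z}\le-2\|z\|+16\eps/\theta=-2\|z\|+0.4\,\eta\le-1.6\,\|z\|.
\]
The change in $\Phi$ is therefore
\[
\frac{2\lambda}{\|z\|}\ip{(W-U)\tau}{z}+\lambda^2\|\tau\|^2
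\le-3.2\,\lambda+2\lambda^2\le-\lambda .
\]
So the bound $\Phi\le9/\theta^2$ persists and, since $\Phi\ge0$, the values of
$\lambda$ over the whole run sum to at most $9/\theta^2$. Each of them exceeds
$\eta$ for \uma{} and equals $1$ for normalized \uma. Only the iteration that
stops makes no update.
\end{proof}

For a given confusion matrix and stopping threshold, this is the claimed result:
$O(1/\theta^2)$ iterations, from a sample of size polynomial in $d$, $1/\theta$,
$Q$ and $\ln(1/\delta)$. The independence of the inputs was never used, so the
theorem also holds for any fixed unit vectors that satisfy the margin condition.

\subsection{Selecting $p$ and $q$}

Convergence holds for every selection rule, but a careless rule may stop while
some other pair still has many errors. The first rule proposed by \citet{lr13},
which we call the \emph{largest-norm rule}, avoids this by maximizing
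$\|z_{pq}\|$ over $p\ne q$. As a complement to the theorem, we check that it
returns an accurate classifier.

This is a statement about new inputs, and for it alone we use the inequality of
Vapnik and Chervonenkis \citep[Theorem~12.5]{dgl}. If a family of sets picks out
at most $N$ subsets from any $n$ points, then, except with probability
$8Ne^{-ns^2/32}$, every set of the family has sample frequency within $s$ of its
probability.

\begin{corollary}
Run Algorithm~\ref{alg:uma} with $n\ge n_1$, $\alpha=0$ and the largest-norm
rule. With probability at least $1-9\delta$, it returns $W$ such that
\[
\P_X\{f_W(X)=p,\ t(X)=q\}\le3\eta/\theta\qquad\text{for all }p\ne q.
\]
In particular, $\P_X\{f_W(X)\ne t(X)\}\le3Q^2\eta/\theta$.
\end{corollary}

\begin{proof}
Assume \eqref{eq:close} with $\eps=\eta\theta/40$. The algorithm stops, and then
$\|z_{pq}\|\le\eta$ for all $p\ne q$. For any such pair, the sample frequency
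$m$ of the set
\[
\{x:\ t(x)=q,\ \ip{w_p-w_k}{x}\ge0\text{ for all }k\ne p\}
\]
satisfies
$\theta m\le\ip{w_q^*-w_p^*}{\mu(A_p,q)}\le\sqrt2(\eta+\eps)\le2\eta$. This set
contains every $x$ with $f_W(x)=p$ and $t(x)=q$. By
Proposition~\ref{prop:count}, the family of all sets of this form has
$N\le Q(2n)^M$. Take $s=\eta/\theta$. Then $s^2/32\ge\eps^2/(2K^2)$, so
\eqref{eq:union} bounds the additional failure probability by $8\delta$.
\end{proof}

\section{Examples}\label{sec:examples}

We show that $\eta$ cannot be dropped from the iteration bound for \uma, nor $C$
from the sample size. Both examples run Algorithm~\ref{alg:uma} from $W=0$, with
$Q=2$, $\alpha=0$ and the largest-norm rule. In both, every input has true
class~$1$.

\begin{example}[The threshold]
Take $C=I$ and $\eta\le1/12$. Let $X$ equal $b=(-3/5,4/5)$ with probability
$2\eta$, and $a=(1,0)$ otherwise. Assumption~\ref{ass:margin} holds with
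$\theta=1/2$ and $w_1^*=-w_2^*=(1,2)/\sqrt{10}$. With probability tending to $1$
as $n\to\infty$, the sample frequency $\rho$ of $b$ lies in $(\eta,3\eta]$.
Suppose that it does.

We always have $z_{12}=0$. The first update uses $z_{21}=(1-\rho)a+\rho b$,
whose norm is at least $1/2$. Suppose that after $k\ge1$ updates we have
$w_1=-w_2=(1-\rho)a+k\rho b$, with $k\rho\le\frac35(1-\rho)$. Then
$\ip{w_1}{b}\le0<\ip{w_1}{a}$, so $z_{21}=\rho b$ and $\mathcal E=\{2\}$. Another
update follows and replaces $k$ by $k+1$. The run thus makes more than
$3(1-\rho)/(5\rho)\ge3/(20\eta)$ updates, although the margin is constant and
there is no noise.
\end{example}

\begin{example}[The confusion matrix]
Take $d=1$, $X=1$ and $\theta=1$. Fix any $n$, and flip each label with
probability $(1-\beta)/2$, where $0<\beta\le1/(4n)$. If $N_k$ labels are equal
to $k$, then
\[
z([n],1)=\frac12+\frac{N_1-N_2}{2\beta n},\qquad z([n],2)=1-z([n],1).
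\]
Suppose that $N_2>N_1$, so that $z([n],1)\le-3/2$ and $z([n],2)\ge5/2$. Every
update then increases $w_2-w_1$. Hence $A_2=[n]$ and $|z_{21}|>\eta$ throughout,
and the algorithm never stops. As $\beta\to0$, the probability that $N_2>N_1$
tends to a limit of at least $1/4$. So no sample size works for all
invertible~$C$.
\end{example}

\section{Conclusion}

The convergence of \uma{} follows from a count of regions, Hoeffding's
inequality and the decrease of one squared distance. The simplification comes
from comparing the noisy sample with the clean sample on the same inputs. The
proof also shows that the slack $\alpha$ is not needed, and that normalizing the
updates removes the stopping threshold from the iteration bound. We have not
tried to optimize the sample size, and we leave open whether it must depend on
the dimension.

\end{document}
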